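# What Do Outliers Cost In Context? Unconditional Lower Bounds for Deep Mamba and Transformer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A gate lets a Mamba layer discard corrupted examples, and this has been proposed as the source of its robustness in in-context learning (ICL). We show that recognizing the outliers can be the easy part of the problem. We study Gaussian in-context linear regression with $d$ inputs, $d$ output channels and $\Theta(d)$ examples, where a constant fraction of the labels is corrupted and every corrupted label is marked. The models are causal Transformers, Mamba networks and hybrids of nearly linear width.

If all channels share the same outlier positions, excess risk $1/d$ is attained by $O(\log\log d)$ layers, or by one layer with $O(\log d)$ chain-of-thought steps. If each channel has its own outlier positions, the Bayes risk is unchanged, but both costs grow exponentially. Every constant-depth model then needs $d/\mathrm{polylog}(d)$ steps, which is optimal up to logarithmic factors. With at most $d^{0.99}$ steps it needs $\Omega(\sqrt{\log d/\log\log d})$ layers. In a noiseless version with zero Bayes risk, a single forward pass needs $\Omega(\log d/\log\log d)$ layers. These lower bounds hold for all weights and arbitrary feed-forward blocks, and they use no complexity assumption.

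## 1 Introduction

Transformers and Mamba [2] can both learn a task from labeled examples in a prompt [3, 4]. For linear regression, the standard benchmark of this ability, the known constructions are very efficient. A layer can perform a gradient step [5], a stack of layers can converge at the doubly exponential rate of Newton's method [6, 7], and chain of thought can take the place of depth [8].

Prompts may also contain corrupted examples. Li, Lu, Cui, Chen and Wang [1] prove that a one-layer Mamba can be trained to suppress examples carrying an additive outlier pattern. They ask how robust ICL can be, and when Mamba outperforms Transformers. Their analysis concerns one layer and orthogonal patterns, where removing an example does not change how the others should be used. Generic inputs are not orthogonal, and removing one example changes the optimal weight of every other. This leads to the following question.

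> *Once a model knows exactly which labels are corrupted, is robust ICL as cheap as clean ICL? If not, can gating, attention, depth or chain of thought make up the difference?*

We prove that it can be exponentially more expensive, for Mamba and Transformers alike.

### 1.1 Major Contributions

1. **Unconditional risk lower bounds for deep models on Gaussian prompts.** Suppose each token can gather $Rd$ bits per layer, in a model with $L$ layers and $T$ decoding steps. With channel-wise outliers, its excess risk is at least $T^{-1}(2RL)^{-O(L^2)}$. In a noiseless problem that least squares solves exactly, its risk is at least $T^{-3}(2RL)^{-O(L)}$. Neither bound decays with $d$. To our knowledge, these are the first unconditional lower bounds for Gaussian in-context regression that cover multi-layer softmax Transformers with unrestricted weights and feed-forward blocks.

2. **An exponential cost of outliers, tight for chain of thought.** Two prompt distributions pose the same statistical problem in every channel and differ only in whether the outlier positions are shared. At constant depth, one takes $O(\log d)$ steps and the other $\tilde\Theta(d)$. Without chain of thought, one takes $O(\log\log d)$ layers and the other at least $(\log d)^{1/2-o(1)}$.

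3. **The mechanism behind the cost.** The Bayes predictor contains an interaction between outlier positions at $L$ different distances from the query. We bound this interaction from below and show that $L$ causal layers cannot reproduce it.

### 1.2 Related Works

**Theory of in-context regression.** The works [5–8] give constructions or training guarantees. Gatmiry et al. [9] prove depth lower bounds for restricted attention-only models. Raj and Reddy [10] compare shallow and deep inference under a fixed communication budget. Our constructions adapt the Newton iteration of [6, 7] to causal masking and reuse the chain-of-thought iteration of [8].

**Outliers and gating.** Park et al. [4] observe that Mamba does well on regression with many outliers, and [1] explains such robustness by gating. Both corrupt whole examples. Corruption of single entries is known in statistics as cellwise contamination [11]. It is a natural test for Mamba, which has one gate per channel. Per-channel example weights also appear in the regression objective behind Longhorn [12].

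**Lower bounds for sequence models.** Many bounds apply to one layer [13], rest on conjectures [14, 15], or assume hard attention [16]. Kozachinskiy et al. [17] bound deep Mamba and linear attention on an indexing task that softmax attention solves.

The closest work is that of Chen, Peng and Wu [18], extended to hybrids in [19]. They prove that an $L$-layer decoder needs $n^{2^{-4L}}$ bits of width to solve a function composition task on all inputs of length $n$. Their bound is nontrivial for $L=O(\log\log n)$, and $L$ chain-of-thought steps solve their task. Ours concern expected squared error on random regression prompts, reach nearly logarithmic depth, and survive long chains of thought.

From [18] we take the view of a decoder as a protocol among blocks that shrink toward the query. Such blocks go back to Fredman and Saks [20]. Our repeated use of Cauchy–Schwarz follows Babai, Nisan and Szegedy [21].

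## 2 Problem Formulation

We use one class of models that contains both architectures. Its only restrictions are causality and the amount of information a position can gather in a layer. All maps are assumed measurable.

**Definition 1 (Scan network).** A scan network has depth $L\ge1$, bandwidth $K\ge1$ and $T\ge1$ decoding steps. The initial state $z_t^0$ of position $t$ is its token. Layer $\ell$ acts at position $t$ as follows.

- A $K$-bit *word* is computed from $z_t^{\ell-1}$.
- The word visits positions $t,t-1,\dots,1$ and then $1,2,\dots,t$. At position $s$ it is replaced by an arbitrary function of itself, $z_s^{\ell-1}$, the indices $(\ell,s,t)$ and the direction of travel.
- The new state $z_t^\ell$ consists of $z_t^{\ell-1}$ and the final word.

Positions $1,\dots,n$ hold the examples and position $n+1$ holds the query. For $n+1\le t<n+T$, the token at position $t+1$ is an arbitrary function of $z_t^L$. The prediction $F$ is an arbitrary function of $z_{n+1}^L,\dots,z_{n+T}^L$.

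Thus $T=1$ is a single forward pass. Tokens and position-wise computations may use exact real numbers. Lower bounds on expected error extend to randomized decoding by fixing the random seed.

**Remark 1.** The following layers, with width $D$ and $p$-bit queries and accumulators, are scan layers.

- *Multi-head softmax, ReLU or linear attention*, with any positional encoding. The word holds the queries, running maxima, normalizers and weighted sums of values. Hence $K=O(Dp)$.
- *Mamba* with state size $N$, evaluated in the gated-attention form of [1, Eq. (3)]. The word holds the query vector and, for each channel, a running product of gates and a running sum. Hence $K=O((D+N)p)$.
- *Any recurrent layer*, linear or not, whose state has at most $K$ bits.

Feed-forward blocks, normalizations and residual connections are absorbed into the arbitrary maps. Layer types may be mixed freely.

Throughout, $R=\max\{1,K/d\}$, where $d$ is the data dimension. A model of width $O(d)$ and precision $O(\log d)$ has $R=O(\log d)$.

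## 3 Main Theoretical Results

Section 3.1 summarizes the conclusions and Section 3.2 defines the prompts. Section 3.3 states the lower bounds, Section 3.4 compares the two kinds of outliers, and Section 3.5 describes the mechanism.

### 3.1 Main Theoretical Insights

**P1. Perfect detection does not make robust ICL cheap.** Even with all outliers marked, a bounded number of layers and steps leaves an error that does not vanish as the dimension grows at fixed $R$ (Theorems 1 and 2).

**P2. The cost depends on whether outliers are shared.** Outliers that affect whole examples can be gated away, after which fast solvers apply (Theorem 3). Outliers that affect single channels rule out every solver of comparable speed.

**P3. Chain of thought loses its exponential effect.** With shared outliers, the excess risk falls geometrically in the number of steps $T$. With channel-wise outliers it falls no faster than $1/T$, until $T$ is nearly the length of the prompt.

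### 3.2 Data and Tasks Modeling

Fix an outlier fraction $\alpha\in(0,1)$, a noise level $\sigma\ge0$ and a constant $\nu\ge1$. Let $d\le n\le\nu d$, with $\alpha n$ an integer.

**Definition 2 (Prompts).** Draw the following independently:

- inputs $x_1,\dots,x_n,x_{\rm query}\sim\mathcal N(0,I_d/d)$;
- a task $W\in\mathbb R^{d\times d}$ with rows $w_c\sim\mathcal N(0,I_d)$;
- noise vectors $\xi_1,\dots,\xi_d\sim\mathcal N(0,I_n)$;
- a matrix $(o_{ic})$ of outlier values, from any fixed distribution;
- clean sets $S_1,\dots,S_d\subseteq[n]$, each uniform among the sets of size $(1-\alpha)n$.

The outliers are *channel-wise* if $S_1,\dots,S_d$ are independent, and *shared* if they are all equal.

Let $X$ have rows $x_i^\top$, and let $\bar y_c=Xw_c+\sigma\xi_c$. The label of example $i$ in channel $c$ is $(\bar y_c)_i$ if $i\in S_c$, and $o_{ic}$ otherwise. Token $i$ contains $x_i$, its $d$ labels and the $d$ marks $\mathbf 1[i\notin S_c]$.

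The marks play the role of the additive outlier patterns in [1]: one orthogonal direction per channel announces a corrupted label. The values $o_{ic}$ cover both targeted and random labeling.

For $S\subseteq[n]$, let $X_S$ consist of the rows of $X$ in $S$. Define $a_\lambda(S,v)\in\mathbb R^n$ to be zero outside $S$, with
$$a_\lambda(S,v)|_S=(X_SX_S^\top+\lambda I)^{-1}X_Sv. \tag{1}$$
The Bayes predictor $f$ has coordinates $f_c=\langle a_{\sigma^2}(S_c,x_{\rm query}),\bar y_c\rangle$. The risk and excess risk of a prediction $F$ are
$$\mathcal R(F)=\tfrac1d\,\mathbb E\|F-Wx_{\rm query}\|^2,\qquad \mathcal E(F)=\mathcal R(F)-\mathcal R(f)=\tfrac1d\,\mathbb E\|F-f\|^2 .$$
The zero predictor has risk $1$. The Bayes risk is the same for shared and channel-wise outliers, because each channel has the same distribution in both models.

### 3.3 Lower Bounds on Depth, Width and Chain of Thought

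In both theorems,
$$\Lambda=\lceil c_0RL^2\rceil,$$
where $c_0$ is a sufficiently large constant depending only on $\alpha,\nu,\sigma$.

**Theorem 1 (Excess risk with channel-wise outliers).** *Let $\sigma>0$ and let the outliers be channel-wise. If $d\ge T\Lambda^{L+3}$, then every scan network with depth $L$, bandwidth $K$ and $T$ steps satisfies*
$$\mathcal E(F)\ \ge\ \frac1{T\,\Lambda^{(L+2)^2}}.$$

**Remark 2.** Equivalently, excess risk at most $\varepsilon$ requires
$$T\ge\min\{d,1/\varepsilon\}\,\Lambda^{-(L+2)^2}. \tag{2}$$
This holds for every choice of parameters, and hence for every training method. Any constant outlier fraction suffices.

In the next setting the prompt determines the task exactly, so the whole error is due to the architecture.

**Theorem 2 (Risk when the Bayes risk is zero).** *Let $\sigma=0$ and $(1-\alpha)n=d\ge3$, and let the outliers be channel-wise. Then $\mathcal R(f)=0$. If $d\ge T\Lambda^{L+3}\ln d$, then every scan network with depth $L$, bandwidth $K$ and $T$ steps satisfies*
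$$\mathcal R(F)\ \ge\ \frac1{T^3\,\Lambda^{4L+6}}.$$

**Remark 3.** For large $d$, a forward pass obtains only $O(L\log\Lambda)$ bits of accuracy. Newton-type convergence, in which the number of correct bits doubles every few layers, is therefore impossible. At fixed depth and $T=1$, risk $1/d$ requires $K=\Omega(d^{1+1/(4L+6)})$.

### 3.4 A Theoretical Comparison between Shared and Channel-Wise Outliers

**Theorem 3 (Constructions).** *Fix $\sigma>0$ and $a\ge1$. For all large $d$, excess risk at most $d^{-a}$ is attained by scan networks with*

1. *$L=O(\log\log d)$, $T=1$ and $K=d\,\mathrm{polylog}(d)$, for shared outliers;*
2. *$L=1$, $T=O(\log d)$ and $K=O(d\log d)$, for shared outliers;*
3. *$L=1$, $T=O(d\log d)$ and $K=O(d\log d)$, for channel-wise outliers.*

*The first two use only linear attention to mix positions, and also apply when $\alpha=0$. The third uses ReLU attention.*

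**Corollary 1.** *For $\sigma>0$ and $K=d\,\mathrm{polylog}(d)$, with a sufficiently large polylogarithmic factor, the cost of excess risk $1/d$ is as follows.*

| | Shared outliers | Channel-wise outliers |
|---|---|---|
| Steps, at any constant depth | $O(\log d)$ | $\tilde\Theta(d)$ |
| Depth, in one forward pass | $O(\log\log d)$ | $\Omega\big(\sqrt{\log d/\log\log d}\big)$ |

*The depth lower bound persists for all $T\le d^{0.99}$. In the setting of Theorem 2, risk $1/d$ with $T\le d^{1/4}$ requires $L=\Omega(\log d/\log\log d)$.*

**Remark 4.** This limits what the comparison in [1] can extend to. Gating is enough to neutralize outliers that affect whole examples. For channel-wise outliers, deep Mamba networks, softmax Transformers and their hybrids obey the same lower bounds. A recurrent layer can escape them only by leaving the class. For example, $d$ recursive least-squares filters, each gated by its own mark, compute $f$ in one layer with a state of $\Theta(d^3)$ numbers.

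### 3.5 The Mechanism Behind the Lower Bounds

With shared outliers, one weight vector (1) serves all channels. It has $O(d)$ entries, so a single token can hold it and refine it.

With channel-wise outliers there are $d$ weight vectors, with $\Theta(d^2)$ entries in total. Moving the outliers among the examples nearest the query changes the optimal weights on a larger, earlier block. That change depends on the outliers in the earlier block, and it propagates in turn to a still larger one. Lemma 5 shows that this chain of effects does not cancel. Lemma 3 shows that a causal network loses one layer at each link, because each block holds more information than the later positions can collect.

## 4 Conclusion, Limitations, and Future Works

Marked outliers can raise the depth and the chain-of-thought length needed for in-context regression exponentially, while the statistical problem stays the same. At constant depth we determined the required number of steps up to logarithmic factors.

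The lower bounds need causal masking, finite bandwidth and many output channels. They give nothing for scalar labels at width $d$, or for bidirectional attention, where general lower bounds face circuit complexity barriers [18]. They are asymptotic and make no numerical prediction at practical depths. We report no experiments, and Theorem 3 does not show that training finds its networks.

We do not know whether the depth bounds are tight. In particular, it is open whether any polylogarithmic depth suffices for channel-wise outliers in one forward pass at nearly linear width.

## Appendix

Appendix A outlines the argument and Appendix B states the lemmas. Appendix C derives the theorems from them, and Appendix D proves the lemmas.

## A Proof Sketch of Main Theorems

If $F$ is very close to $f$, then $e^{\mathrm i\langle\theta,F-f\rangle}$ has expectation near $1$ for moderately large frequencies $\theta$. We show that this expectation is exponentially small.

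Cut the end of the prompt into blocks whose lengths grow by a factor $\Lambda$ away from the query. One application of Cauchy–Schwarz duplicates the outlier positions in a block and removes one layer from the network. After $L$ applications no layer remains, and $f$ has been replaced by an $L$-fold mixed difference. This difference is a linear function of the Gaussian noise in the next block. Random matrix estimates bound its coefficients from below, so its characteristic function is tiny.

We apply this to many queries at once, which removes the dimension from the final bound. It also makes the estimate strong enough to survive a change of measure from noisy to noiseless labels.

## B Key Lemmas

We write $s_{\min}$ for the least singular value and $\|\cdot\|$ for the Euclidean or operator norm.

**Lemma 1 (Standard facts).**

(a) [22] *For a $u\times e$ matrix $G$ with independent standard Gaussian entries and $u\ge e$, each of the bounds $s_{\min}(G)\ge\sqrt u-\sqrt e-t$ and $\|G\|\le\sqrt u+\sqrt e+t$ fails with probability at most $e^{-t^2/2}$.*

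(b) [23] *The number of special items in a sample of size at most $m$, drawn without replacement, exceeds its mean by $tm$ with probability at most $e^{-2t^2m}$. The same holds for deviations below the mean.*

(c) (Gibbs variational inequality.) *For probability measures $P,Q$ and a random variable $Y\ge0$, we have $\mathbb E_PY\ge-\ln\mathbb E_Qe^{-Y}-\mathrm{KL}(P\|Q)$.*

A *continuation* of a token sequence is a run of the network on that sequence followed by new tokens, which are given or generated.

**Lemma 2 (Cutting out a block).** *Let $I$ be a final interval of a token sequence. Consider several continuations with $m$ new positions in total, and let $U$ be side information containing their given tokens. Let $\varphi$, with $|\varphi|\le1$, be a function of $U$ and the layer-$\ell$ states of the new positions. Here $1\le\ell\le L$, and $\ell=L$ if any token is generated. Then*
$$\varphi=\sum_\pi A_\pi B_\pi,$$
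*with at most $2^{4K\ell m}$ terms. Each $A_\pi$ has modulus at most $1$ and depends only on $U$ and the tokens before $I$. Each $B_\pi\in\{0,1\}$ depends only on the layer-$(\ell-1)$ states in $I$.*

For the next lemma, let $I_1$ be the last $m_1$ examples, $I_2$ the $m_2$ examples before them, and so on up to $I_L$, where $m_j=\Lambda^jm_0$. Let $\omega_1,\dots,\omega_{L+1}$ be independent. Suppose that $\omega_j$ determines the tokens in $I_j$ for $j\le L$, and that $\omega_{L+1}$ determines all earlier tokens. Take independent copies $\omega_j^0,\omega_j^1$ of $\omega_j$ for $j\le L$. For a real function $g(\omega_1,\dots,\omega_{L+1})$, put
$$\Delta g=\sum_{\eta\in\{0,1\}^L}(-1)^{|\eta|}\,g(\omega_1^{\eta_1},\dots,\omega_L^{\eta_L},\omega_{L+1}).$$

**Lemma 3 (One layer per block).** *Let $\Lambda\ge4$ and $\kappa\Lambda\ge26KL$. Suppose that for $j\le L$ there are events $E_j$, determined by $(\omega_j^1,\omega_j^0,\omega_{j+1}^0,\dots,\omega_L^0)$, such that*

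1. *$\Pr(E_j^{\mathsf c})\le e^{-\kappa m_j}$;*
2. *on $E_1\cap\dots\cap E_L$, we have $|\mathbb E_{\omega_{L+1}}e^{\mathrm i\Delta g}|\le e^{-\kappa m_L}$.*

*Take continuations of the examples with fixed queries and $m_0$ new positions in total. Then every function $\varphi$ of the layer-$L$ states of these positions, with $|\varphi|\le1$, satisfies $|\mathbb E\,\varphi e^{\mathrm ig}|\le e^{-\kappa m_0}$.*

**Setting of Lemmas 4–6.** The outliers are channel-wise and $d\ge T\Lambda^{L+3}$. We treat two cases together.

- **Case I.** $\sigma>0$ is the noise level of Theorem 1, and $\lambda=\sigma^2$.
- **Case II.** $(1-\alpha)n=d$ and $\lambda=0$. The labels have an auxiliary noise level $\sigma>0$, on which no constant depends.

Set
$$q=\Big\lfloor\frac d{4T\Lambda^{L+1}}\Big\rfloor,\qquad m_j=\Lambda^jqT\quad(0\le j\le L+1).$$
Then
$$q\ge\frac d{8T\Lambda^{L+1}}\ge\Lambda,\qquad \frac d8\le m_{L+1}\le\frac d4. \tag{3}$$
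Define blocks $I_1,\dots,I_{L+1}$ of sizes $m_1,\dots,m_{L+1}$, counting backward from the last example. Their total length is at most $d/2$, so they fit in the prompt.

Draw independent queries $v_1,\dots,v_q$, the columns of a matrix $V$. Run the network on each query separately, with the same examples. Let $\mathbf F\in\mathbb R^{q\times d}$ collect the predictions, and let $\mathbf f_{uc}=\langle a_\lambda(S_c,v_u),\bar y_c\rangle$.

For each channel $c$ and each $j\le L$, let $S_{cj}^0=S_c\cap I_j$, and let $S_{cj}^1$ be a fresh uniform subset of $I_j$ of the same size. Put
$$D_{cj}=S_{cj}^0\setminus S_{cj}^1\quad(j\le L),\qquad D_{c,L+1}=S_c\cap I_{L+1}.$$
Let $Z_j$ have as columns the queries and all inputs in $I_1\cup\dots\cup I_{j-1}$. With $J$ the set of elements of $S_c$ in or before $I_j$, define
$$H_{cj}=\text{the rows indexed by }D_{cj}\text{ of }\ (X_JX_J^\top+\lambda I)^{-1}X_JZ_j .$$
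Channel $c$ *passes stage $j$* if $\|H_{cj}b\|\ge\gamma_j\|b\|$ for all $b$. Here $\gamma_j=c_2\sqrt{m_j/d}$ in Case I and $\gamma_j=c_2$ in Case II. Let $\Gamma=\gamma_1\cdots\gamma_{L+1}$.

**Lemma 4 (Stages rarely fail).** *There are constants $c_1\in(0,1/32]$ and $c_2>0$, independent of $c_0$, such that for $c_0$ large enough each channel fails stage $j\le L+1$ with probability at most $e^{-2c_1m_j}$.*

For $\eta\in\{0,1\}^L$, let $S_c^\eta$ be $S_c$ with its part in $I_j$ replaced by $S_{cj}^{\eta_j}$ for each $j\le L$.

**Lemma 5 (The mixed difference does not cancel).** *If channel $c$ passes all stages, then for every $\theta\in\mathbb R^q$ the vector $\delta=\sum_\eta(-1)^{|\eta|}a_\lambda(S_c^\eta,V\theta)$ satisfies $\|\delta|_{I_{L+1}}\|\ge\Gamma\|\theta\|$.*

Let $\mathcal G$ consist of $X$, $V$, all marks outside $I_1\cup\dots\cup I_L$, and all counts $|S_c\cap I_j|$. Set
$$\kappa=\frac{c_1d}{8L},\qquad \tau^2=\frac{32\,T\Lambda^L}{\sigma^2\Gamma^2}. \tag{4}$$

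**Lemma 6 (Accurate predictions are exponentially unlikely).** *On an event determined by $\mathcal G$, of probability at least $1/2$,*
$$\mathbb E\big[\exp(-\tfrac{\tau^2}2\|\mathbf F-\mathbf f\|_F^2)\mid\mathcal G\big]\le e^{-\kappa q/2}.$$

**Lemma 7 (Cost of adding noise).** *Let $G$ be the Gram matrix of $d$ independent $\mathcal N(0,I_d/d)$ vectors. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,G)\,\|\,\mathcal N(0,G+\sigma^2I)\big)\le\sigma d+1+\ln d.$$

## C Proof of Main Theorems

We use repeatedly that $\Lambda\ge c_0L^2$, with $c_0$ chosen after all other constants.

### C.1 Proof of Theorem 1

Work in Case I. On the event of Lemma 6, Jensen's inequality gives $\mathbb E[\|\mathbf F-\mathbf f\|_F^2\mid\mathcal G]\ge\kappa q/\tau^2$. Each of the $q$ runs has the distribution of Definition 2. Therefore
$$\mathcal E(F)=\frac{\mathbb E\|\mathbf F-\mathbf f\|_F^2}{qd}\ge\frac\kappa{2d\tau^2}=\frac{c_1\sigma^2\Gamma^2}{512\,LT\Lambda^L}\ge\frac{\Gamma^2}{T\Lambda^{L+1}}.$$
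By (3), $\gamma_j^2\ge c_2^2\Lambda^{j-L-1}/8\ge\Lambda^{j-L-2}$. Hence $\Gamma^2\ge\Lambda^{-(L+1)(L+2)/2}$. The total exponent of $1/\Lambda$ is $(L+1)(L+4)/2\le(L+2)^2$. ∎

### C.2 Proof of Theorem 2

Each $X_{S_c}$ is square and almost surely invertible. With noiseless labels, (1) therefore gives $f=Wx_{\rm query}$, and $\mathcal R(f)=0$.

Work in Case II with the auxiliary noise level
$$\sigma=\frac{c_1q}{128Ld}\ \ge\ \frac1{T\Lambda^{L+2}},$$
where the inequality follows from (3). Let $P$ be the law of the example tokens and the $q$ queries with noiseless labels. Let $Q$ be their law with noise level $\sigma$. The objects $\mathbf F$, $\mathbf f$ and $\mathcal G$ are functions of these data, and $\mathcal G$ has the same law under $P$ and $Q$.

Given the inputs and marks, the clean label vectors of different channels are independent Gaussians. Lemma 7 gives
$$\mathrm{KL}(P\|Q)\le d(\sigma d+1+\ln d)\le\kappa q/8 .$$
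For the last step, the hypothesis on $d$ and (3) give $q\ge\Lambda^2(\ln d)/8$, so that $1+\ln d\le c_1q/(128L)$.

Apply Lemma 1(c) conditionally on $\mathcal G$, with $Y=\frac{\tau^2}2\|\mathbf F-\mathbf f\|_F^2$, and integrate over the event of Lemma 6. The conditional divergences are nonnegative and average to $\mathrm{KL}(P\|Q)$. Thus
$$\mathbb E_PY\ge\kappa q/4-\kappa q/8=\kappa q/8.$$
Under $P$, the rows of $\mathbf f$ are the true labels of the queries. Since $\Gamma^2=c_2^{2(L+1)}\ge\Lambda^{-(L+1)}$,
$$\mathcal R(F)\ge\frac\kappa{4d\tau^2}=\frac{c_1\sigma^2\Gamma^2}{1024\,LT\Lambda^L}\ge\frac{\sigma^2}{T\Lambda^{2L+2}}\ge\frac1{T^3\Lambda^{4L+6}}.\qquad∎$$

### C.3 Proof of Theorem 3

Put $\zeta=1/(\sigma^2+(\sqrt\nu+2)^2)$. We work on the event that
$$\|X\|\le\sqrt\nu+2,\qquad\|x_{\rm query}\|\le2,\qquad\sum_c\|\bar y_c\|^2\le d^3,$$
and, for part 1, that (5) below holds. For large $d$ this event fails with probability at most $e^{-\sqrt d}$, and on it $\|f\|\le d^2$.

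We project every output onto the ball of radius $d^2$, which does not increase the error on the event. By Jensen's inequality, $\mathbb E\|f\|^4\le\mathbb E\|Wx_{\rm query}\|^4=O(d^2)$. By Cauchy–Schwarz, the complement of the event then contributes at most $\mathrm{poly}(d)\,e^{-\sqrt d/2}$ to the excess risk.

**Parts 2 and 3.** We have $f_c=\sum_{i\in S_c}(\bar y_c)_i\langle x_i,u_c\rangle$, where $u_c=(\sigma^2I+X_{S_c}^\top X_{S_c})^{-1}x_{\rm query}$. The iteration
$$u\leftarrow u+\zeta\Big(x_{\rm query}-\sigma^2u-\sum_{i\in S_c}\langle x_i,u\rangle x_i\Big)$$
contracts toward $u_c$ by a factor of at most $1-\zeta\sigma^2$. Starting from zero, $O(\log d)$ iterations with $O(\log d)$-bit numbers reach any prescribed inverse-polynomial accuracy.

Each iteration, and the final sum, takes one decoding step with one layer. The generated token carries $x_{\rm query}$, $u$ and the outputs already computed.

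With shared outliers, one vector $u$ serves all channels, and the sums are linear attention with zero keys at the outliers. With channel-wise outliers, we treat the $d$ channels in turn. The query contains the one-hot vector of the current channel, which selects its mark $\chi\in\{0,1\}$ from the key. The outliers are then removed by the identity
$$(1-\chi)r=\mathrm{ReLU}(r-d\chi)-\mathrm{ReLU}(-r-d\chi),\qquad |r|\le d.$$

**Part 1.** Each corrupted example first sets its input and labels to zero, which does not change $f$. Below, $X$ and $Y$ denote the resulting input and label matrices.

One layer of multi-head linear attention lets a position compute $\sum\langle u,k\rangle v$ over key–value pairs $(k,v)$ stored at or before it. We do this for $\mathrm{polylog}(d)$ vectors $u$ at a time, all of dimension $O(d)$.

Let $m=\lfloor d/\ln^5d\rfloor$ and $t=\lceil2\log_2\ln d\rceil$. Let $A$ be the first $n-2m$ examples and $B$ the last $2m$. Put $\Sigma=\sigma^2I+X_A^\top X_A$ and $N=I-\zeta\Sigma$. Then $0\preceq N\preceq(1-\zeta\sigma^2)I$, and
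$$\Sigma^{-1}=\zeta\prod_{\ell=0}^{t-1}(I+N^{2^\ell})+\Sigma^{-1}N^{2^t}.$$
The last term has norm $e^{-\Omega(\ln^2d)}$.

*Step 1: store the powers of $N$.* Divide the first half of $B$ into $t$ consecutive groups of nearly equal size. Group $\ell$ stores the columns of $N^{2^\ell}$, with $\mathrm{polylog}(d)$ columns per position. Group $0$ obtains its columns by attending to $A$. Group $\ell+1$ obtains its columns by attending to group $\ell$, since the square of a symmetric matrix is the sum of the outer products of its columns. This takes $t$ layers.

*Step 2: eliminate $A$.* Each position in the second half of $B$ copies one example from the first half, so that it holds two. Number these $2m$ examples in the order of their holders. In $O(t)$ layers, the holders and the query compute $\Sigma^{-1}x$ and $\hat y(x)=Y_A^\top X_A\Sigma^{-1}x$ for their inputs $x$.

Let $\tilde Y$ have rows $y_i-\hat y(x_i)$ for $i\in B$, and let $G=I+X_B\Sigma^{-1}X_B^\top$. Gaussian conditioning, first on $A$ and then on $B$, gives
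$$f=\hat y(x_{\rm query})+\tilde Y^\top G^{-1}X_B\Sigma^{-1}x_{\rm query}.$$

Let $B'$ be the set of clean examples in $B$. Their inputs are independent of $\Sigma$. For a fixed unit vector $u$, the vector $X_{B'}^\top u$ is $\mathcal N(0,I/d)$. Bernstein's inequality for Gaussian quadratic forms and a $1/4$-net of size at most $9^{2m}$ give, with probability at least $1-e^{-m}$,
$$\Big\|X_{B'}\Sigma^{-1}X_{B'}^\top-\frac{\operatorname{tr}\Sigma^{-1}}dI\Big\|=O\big(\sqrt{m/d}\big). \tag{5}$$
The other rows and columns of $G$ are those of the identity. Hence $M=\operatorname{diag}(G)^{-1/2}$ makes $E=MGM^\top-I$ satisfy $\|E\|=O(\ln^{-5/2}d)$.

*Step 3: a causal Newton iteration.* Let $C$ be the strictly lower triangular part of $E$ plus half its diagonal, so that $C+C^\top=E$. Replace $M$ by $(I-C)M$, which is again lower triangular. The new error is
$$E'=CC^\top-CE-EC^\top+CEC^\top .$$
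By dyadic splitting, the strictly lower triangular part of $E$ is a sum of $\lceil\log_22m\rceil$ matrices. Each consists of submatrices of $E$ on disjoint rows and columns, so it has norm at most $\|E\|$. Thus $\|C\|\le\mu\|E\|$, where $\mu=1+\lceil\log_22m\rceil$. It follows that $\|E'\|\le4\mu^2\|E\|^2$ whenever $\|E\|\le1$.

Initially $4\mu^2\|E\|\le1/2$ for large $d$. After $t$ iterations, $\|E\|\le2^{-2^t}$. Since $G\succeq I$, also $\|M^\top M-G^{-1}\|\le2^{-2^t}$.

Each iteration takes two causal layers. The holder of example $i$ stores row $M_i$, and first computes
$$p_i=\sum_{j\le i}M_{ij}x_j,\qquad\tilde p_i=\sum_{j\le i}M_{ij}\Sigma^{-1}x_j.$$
Then $(I+E)_{ij}=\langle M_i,M_j\rangle+\langle p_i,\tilde p_j\rangle$, so $\sum_{j<i}E_{ij}M_j$ is a linear attention.

*Step 4: output.* The holders compute $\tilde p_i$ and $(M\tilde Y)_i$ for the final $M$. The query outputs
$$\hat y(x_{\rm query})+\sum_i\langle\tilde p_i,x_{\rm query}\rangle(M\tilde Y)_i.$$

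*Precision.* The computation composes $O(t)$ maps. Each is a polynomial of bounded degree or an inverse square root of numbers that are at least $1$. All exact intermediate values are at most $\mathrm{poly}(d)$, so each map is $\mathrm{poly}(d)$-Lipschitz near the exact trajectory. Truncating the product for $\Sigma^{-1}$ and rounding to $O(\ln^2d)$ bits cause errors $e^{-\Omega(\ln^2d)}$. These are amplified by at most $d^{O(t)}=e^{O(\ln d\,\ln\ln d)}$, so the final error is $e^{-\Omega(\ln^2d)}$. ∎

### C.4 Proof of Corollary 1

The upper bounds are Theorem 3. For the lower bounds we may assume $L\le\log d$, so that $\log\Lambda=O(\log\log d)$.

With $\varepsilon=1/d$, inequality (2) reads $T\ge d\,e^{-O(L^2\log\log d)}$. This gives both lower bounds in the table and the extension to $T\le d^{0.99}$.

For the last claim, suppose $T\le d^{1/4}$ and $L\le c\log d/\log\log d$ for a small constant $c$. Then $\Lambda^{4L+6}\le d^{0.1}$ for large $d$. Theorem 2 applies and gives risk at least $d^{-0.85}>1/d$. ∎

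## D Proof of Supportive Lemmas

### D.1 Proof of Lemma 2

In each layer, the word of a new position enters $I$ twice and leaves it twice. Let $\pi$ list proposed values of the word at these four moments, for every new position and every layer up to $\ell$. There are $2^{4K\ell m}$ such lists.

Set $B_\pi=1$ if passing through $I$ turns each listed entering value into the corresponding leaving value, and $B_\pi=0$ otherwise. This depends only on the layer-$(\ell-1)$ states in $I$, which contain all the lower states.

To define $A_\pi$, simulate the new positions outside $I$, using the listed value whenever a word leaves $I$. By causality, the states before $I$ depend only on the tokens before $I$. The simulation therefore needs only those tokens and $U$. If every entering value that it produces agrees with $\pi$, let $A_\pi$ be the resulting value of $\varphi$. Otherwise let $A_\pi=0$.

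The true list passes both tests. By induction along the order of computation, any list that passes both tests is the true one. Hence $\sum_\pi A_\pi B_\pi=\varphi$. ∎

### D.2 Proof of Lemma 3

Let $U_j=(\omega_i^0,\omega_i^1)_{i<j}$. Define functions $h_j(U_j,\omega_j,\dots,\omega_{L+1})$ by $h_1=e^{\mathrm ig}$ and
$$h_{j+1}=h_j(U_j,\omega_j^0,\omega_{>j})\,\overline{h_j(U_j,\omega_j^1,\omega_{>j})}\;\mathbf 1_{E_j}(\omega_j^1,\omega_j^0,\omega_{j+1},\dots,\omega_L).$$
All have modulus at most $1$.

Let $\Phi_1=\{\varphi\}$. For $1\le j\le L$, the copies $\omega_j^0$ and $\omega_j^1$ define two continuations of the tokens before $I_j$. Let $\Phi_{j+1}$ be the class of functions of modulus at most $1$ that depend on $U_{j+1}$ and on the layer-$(L-j)$ states of these two versions of $I_j$. Put
$$\rho_j=\sup_{\psi\in\Phi_j}|\mathbb E\,\psi h_j|.$$
We show that $\rho_j\le e^{-\kappa m_{j-1}}$ by downward induction. The case $j=1$ is the lemma.

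*Base case $j=L+1$.* Layer-$0$ states are tokens, so a function in $\Phi_{L+1}$ depends only on $U_{L+1}$. Moreover, $h_{L+1}$ equals $e^{\mathrm i\Delta g}$ times the indicator of an event that is determined by $U_{L+1}$ and contained in $E_1\cap\dots\cap E_L$. Integrating over $\omega_{L+1}$ first and using assumption 2 gives $\rho_{L+1}\le e^{-\kappa m_L}$.

*Inductive step.* Let $j\le L$ and $\psi\in\Phi_j$. Apply Lemma 2 to $I_j$, with $\ell=L-j+1$ and at most $2m_{j-1}$ new positions. It writes $\psi$ as a sum of at most $2^{8KLm_{j-1}}\le e^{6KLm_{j-1}}$ terms $A_\pi B_\pi$.

Since $A_\pi$ does not depend on $\omega_j$, Cauchy–Schwarz gives
$$|\mathbb E\,A_\pi B_\pi h_j|^2\le\mathbb E_{U_j,\omega_{>j}}\big|\mathbb E_{\omega_j}B_\pi h_j\big|^2=\mathbb E\big[B_\pi^0B_\pi^1\,h_j^0\,\overline{h_j^1}\big],$$
where a superscript indicates the copy of $\omega_j$ used. Inserting $\mathbf 1_{E_j}$ changes the last expectation by at most $e^{-\kappa m_j}$.

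The factor $B_\pi$ depends only on the layer-$(L-j)$ states in $I_j$, so $B_\pi^0B_\pi^1\in\Phi_{j+1}$. Therefore
$$\rho_j\le e^{6KLm_{j-1}}\big(\rho_{j+1}+e^{-\kappa m_j}\big)^{1/2}\le\sqrt2\,\exp\big((6KL-\kappa\Lambda/2)\,m_{j-1}\big).$$
This is at most $e^{-\kappa m_{j-1}}$, because $\kappa\Lambda/4\ge6KL+\frac12$ and $\kappa\Lambda/4\ge\kappa$. ∎

### D.3 Proof of Lemma 4

Write $m=m_j$, $D=D_{cj}$ and $\beta=\alpha(1-\alpha)/8$.

*The set $D$ is large.* Let $k=|S_c\cap I_j|$. By Lemma 1(b), $|k-(1-\alpha)m|\le4\beta m$ except with probability $2e^{-32\beta^2m}$. In that case $k\ge(1-\alpha)m/2$ and $m-k\ge\alpha m/2$.

For $j=L+1$ this already gives $|D|\ge\beta m$. For $j\le L$, the size of $D$ given $k$ is hypergeometric with mean $k(m-k)/m\ge2\beta m$. So $|D|\ge\beta m$ except with a further probability $e^{-2\beta^2m}$.

Fix the sets, with $\beta m\le|D|\le m\le d/4$. They are independent of the inputs and queries. Let $\Psi$ consist of the rows indexed by $D$ of $(X_JX_J^\top+\lambda I)^{-1}X_J$, so that $H_{cj}=\Psi Z_j$.

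*The matrix $\Psi$ in Case I.* Here $\Psi=X_D(\sigma^2I+X_J^\top X_J)^{-1}$. By Lemma 1(a), $s_{\min}(X_D)\ge1/4$ and $\|X\|\le\sqrt\nu+2$, except with probability $e^{-d/32}+e^{-d/2}$. Then
$$s_{\min}(\Psi)\ge\frac1{4(\sigma^2+(\sqrt\nu+2)^2)}.$$

*The matrix $\Psi$ in Case II.* Let $\Pi$ be the projection onto the orthogonal complement of $\{x_i:i\in J\setminus D\}$. The Schur complement formula gives
$$\Psi\Psi^\top=\big((X_JX_J^\top)^{-1}\big)_{DD}=(X_D\Pi X_D^\top)^{-1}.$$
Since $|S_c|=d$, the rank of $\Pi$ is $|S_c\setminus J|+|D|\le2m$. Also, $X_D$ is independent of $\Pi$. Lemma 1(a) gives $\|X_D\Pi\|\le4\sqrt{m/d}$, except with probability $e^{-m/2}$. Then $s_{\min}(\Psi)\ge\frac14\sqrt{d/m}$.

*Multiplication by $Z_j$.* The matrix $Z_j$ is independent of $\Psi$. It has at most $2m/\Lambda\le|D|/16$ columns. Let $O$ be the matrix whose $|D|$ rows are the right singular vectors of $\Psi$. Given $\Psi$, the matrix $\sqrt d\,OZ_j$ is standard Gaussian. By Lemma 1(a), its least singular value is at least $\frac12\sqrt{|D|}$, except with probability $e^{-\beta m/32}$. Then, for all $b$,
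$$\|H_{cj}b\|\ge\tfrac12\,s_{\min}(\Psi)\sqrt{\beta m/d}\;\|b\|.$$
This is the required bound for a suitable $c_2$.

There are at most six failure terms, each of the form $e^{-\Omega(m)}$, and $m\ge c_0$. Their sum is at most $e^{-2c_1m}$ for a suitable $c_1$ and all large $c_0$. ∎

### D.4 Proof of Lemma 5

For $0\le j\le L$, let $\delta_j$ be the sum of $(-1)^{|\eta|}a_\lambda(S_c^\eta,V\theta)$ over those $\eta$ with $\eta_{j+1}=\dots=\eta_L=0$. Thus $\delta_L=\delta$. Define vectors indexed by the columns of $Z_{j+1}$:
$$b_0=\theta,\qquad b_j=\big(0,\,-\delta_j|_{I_1\cup\dots\cup I_j}\big)\quad(j\ge1).$$

Fix $1\le j\le L+1$. Every set $S_c^\eta$ appearing in $\delta_{j-1}$ has the same part $J$ in or before $I_j$. For its vector $a=a_\lambda(S_c^\eta,V\theta)$, the rows indexed by $J$ of the linear system (1) say
$$(X_JX_J^\top+\lambda I)\,a|_J=X_J\Big(V\theta-\sum_{i\in I_1\cup\dots\cup I_{j-1}}a_ix_i\Big).$$
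Take the signed sum of these equations. For $j\ge2$ the terms $V\theta$ cancel. For every $j$ we obtain
$$\delta_{j-1}|_{D_{cj}}=H_{cj}\,b_{j-1}. \tag{6}$$

If $j\le L$, a set with $\eta_j=1$ is disjoint from $D_{cj}$, so its vector $a$ vanishes there. Hence $\delta_j$ and $\delta_{j-1}$ agree on $D_{cj}$. By (6),
$$\|b_j\|\ge\|\delta_j|_{D_{cj}}\|\ge\gamma_j\|b_{j-1}\|.$$
Finally, (6) with $j=L+1$ gives $\|\delta|_{I_{L+1}}\|\ge\gamma_{L+1}\|b_L\|\ge\Gamma\|\theta\|$. ∎

### D.5 Proof of Lemma 6

Call a channel *regular* if, for every $j\le L+1$, its conditional probability of failing stage $j$ given $\mathcal G$ is at most $e^{-c_1m_j}$. The outcome of stage $L+1$ is determined by $\mathcal G$, so a regular channel passes that stage.

By Lemma 4 and Markov's inequality, a channel is irregular with probability at most $\sum_je^{-c_1m_j}\le1/8$. By Markov's inequality again, with probability at least $1/2$ there are at least $3d/4$ regular channels. This is the event in the lemma.

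Fix $\mathcal G$ in this event. Also fix $W$, the outlier values and the noise outside $I_{L+1}$. Our bound will be uniform in these. The remaining variables are
$$\omega_j=(S_c\cap I_j)_{c\le d}\quad(j\le L),\qquad\omega_{L+1}=(\xi_c|_{I_{L+1}})_{c\le d}.$$
They are independent, and they determine the tokens as Lemma 3 requires.

*Assumption 1 of Lemma 3.* Let $E_j$ be the event that at most $d/(4L)$ regular channels fail stage $j$. The channels are conditionally independent, and this is where channel-wise outliers are used. A union bound over sets of channels gives
$$\Pr(E_j^{\mathsf c})\le2^d\exp\big(-c_1m_jd/(4L)\big)\le e^{-\kappa m_j},$$
because $m_j\ge c_0L^2$.

*Assumption 2 of Lemma 3.* Let $\boldsymbol\theta\in\mathbb R^{q\times d}$ have columns $\theta_c$. Call $\boldsymbol\theta$ *large* if $\|\theta_c\|^2\ge\tau^2q/4$ for at least $3d/4$ channels. Fix a large $\boldsymbol\theta$ and set
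$$g=-\langle\boldsymbol\theta,\mathbf f\rangle=-\sum_c\langle a_\lambda(S_c,V\theta_c),\bar y_c\rangle .$$
Then $\Delta g=-\sum_c\langle\delta^{(c)},\bar y_c\rangle$, where $\delta^{(c)}$ is the vector of Lemma 5 for channel $c$ and $\theta_c$. These vectors do not depend on $\omega_{L+1}$.

On $E_1\cap\dots\cap E_L$, at least $d/4$ channels pass all stages and have $\|\theta_c\|^2\ge\tau^2q/4$. Lemma 5 and (4) give
$$\big|\mathbb E_{\omega_{L+1}}e^{\mathrm i\Delta g}\big|=\exp\Big(-\frac{\sigma^2}2\sum_c\|\delta^{(c)}|_{I_{L+1}}\|^2\Big)\le\exp\Big(-\frac{\sigma^2\Gamma^2\tau^2qd}{32}\Big)=e^{-dm_L}\le e^{-\kappa m_L}.$$

*Conclusion.* For large $c_0$ we have $\kappa\Lambda\ge c_0c_1KL/8\ge26KL$. The $q$ runs have $qT=m_0$ new positions in total. Lemma 3 with $\varphi=e^{\mathrm i\langle\boldsymbol\theta,\mathbf F\rangle}$ yields
$$\big|\mathbb E\,e^{\mathrm i\langle\boldsymbol\theta,\mathbf F-\mathbf f\rangle}\big|\le e^{-\kappa q}\qquad\text{for every large }\boldsymbol\theta.$$

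Now give $\boldsymbol\theta$ independent $\mathcal N(0,\tau^2)$ entries. By Lemma 1(a), each column has $\|\theta_c\|^2<\tau^2q/4$ with probability at most $e^{-q/32}$. So $\boldsymbol\theta$ fails to be large with probability at most $2^de^{-qd/128}\le e^{-qd/256}\le e^{-\kappa q}$. Averaging over $\boldsymbol\theta$,
$$\mathbb E\exp\big(-\tfrac{\tau^2}2\|\mathbf F-\mathbf f\|_F^2\big)=\mathbb E_{\boldsymbol\theta}\,\mathbb E\,e^{\mathrm i\langle\boldsymbol\theta,\mathbf F-\mathbf f\rangle}\le2e^{-\kappa q}\le e^{-\kappa q/2}.$$
Averaging over $W$, the outlier values and the fixed noise completes the proof. ∎

### D.6 Proof of Lemma 7

Since $\operatorname{tr}((G+\sigma^2I)^{-1}G)\le d$, the divergence is at most
$$\tfrac12\big(\ln\det(G+\sigma^2I)-\ln\det G\big).$$

By Gram–Schmidt, a principal minor of $G$ of order $d-k$ is distributed as a product of independent variables $\chi_r^2/d$, for $r=k+1,\dots,d$. Its mean is $d!/(k!\,d^{d-k})$. Expanding in principal minors,
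$$\mathbb E\det(G+\sigma^2I)=\frac{d!}{d^d}\sum_{k=0}^d\binom dk\frac{(\sigma^2d)^k}{k!}\le\frac{d!}{d^d}\sum_{k\ge0}\frac{(\sigma d)^{2k}}{(k!)^2}\le\frac{d!}{d^d}\,e^{2\sigma d}.$$

The digamma bound $\psi(x)\ge\ln x-1/x$ gives $\mathbb E\ln\chi_r^2=\ln2+\psi(r/2)\ge\ln r-2/r$. Hence
$$\mathbb E\ln\det G\ge\ln\frac{d!}{d^d}-2(1+\ln d).$$
Apply Jensen's inequality to $\ln\det(G+\sigma^2I)$ and subtract the last bound. ∎
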